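# The price of assuming nothing about the noise in adaptive density deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deconvolution with an unknown error law, the noise is learned from a calibration experiment of size $M$, consisting of pure errors or of replicates. Kappus and Mabon gave an oracle inequality for both experiments that needs no assumption on the shape of the error characteristic function. We show that this generality costs a power of $M$. First, we find the minimax rates of both experiments under the derivative conditions satisfied by Laplace and gamma errors. They are polynomially faster than the classical rates whenever the latter are slower than $1/M$. Second, one data driven estimator attains the new rates up to logarithms, and satisfies the oracle inequality under the usual envelope assumption on the noise. Third, no estimator that satisfies the inequality for all error laws can attain them. With a noise sample, the loss occurs at the Laplace law itself, and we determine the exact trade-off between the constant of the oracle inequality and the exponent of the rate. This trade-off can be discontinuous.

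**Keywords.** Adaptive estimation. Deconvolution. Minimax rates. Oracle inequality. Replicate observations. Unknown error distribution.

## 1 Introduction

Suppose that we observe
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where all variables on the right are independent. The density $f$ of the $X_j$ is to be estimated under integrated squared loss. The density $g$ of the errors is unknown. As in Kappus and Mabon (2013), it is learned either from a noise sample of size $M$, the (NS) model, or from $2M$ units measured twice, the (RD) model.

Let $f$ have Sobolev smoothness $s$, and let the characteristic function $g^*$ decay like $|u|^{-\alpha}$. For known $g$ the optimal rate is $n^{-2s/(2s+2\alpha+1)}$, see Meister (2009). Neumann (1997) and Johannes (2009) proved that the minimax risk in the (NS) model has the additional term $M^{-(1\wedge s/\alpha)}$. The (RD) model was studied by Delaigle et al. (2008) and Comte et al. (2014), and the bound of the latter gives the additional term $M^{-(1\wedge s/(2\alpha))}$. Comte and Kappus (2015) and Capitao-Miniconi et al. (2024) treat replicates under weaker assumptions. Dividing by the empirical transform of the errors remains the standard method in more recent work, such as Dattner et al. (2016) and Johannes and Siebel (2026).

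The adaptive procedures of Comte and Lacour (2011) and Johannes and Schwarz (2013) assume that $|g^*|$ stays within constant factors of a regular envelope. Kappus and Mabon (2013) removed this assumption. Their oracle inequality reproduces the earlier rates up to logarithms, so the removal appears to be free. We ask whether it is. *Must an estimator that satisfies this inequality for every error law do worse than necessary at ordinary laws, such as the Laplace law?*

The answer is yes. To see the loss, one first has to improve the classical rates. Standard ordinary smooth laws satisfy $|g^{*(j)}(u)|\le D(1\vee|u|)^{-\alpha-j}$ for $j\le k$. Conditions of this type go back to Fan (1991), and the case $k=1$ enters the error class of Dattner et al. (2016). Put $a=\alpha$ in the (NS) model and $a=2\alpha$ in the (RD) model. We prove that the optimal exponent of $M$ is then
$$\min\Big\{1,\ \frac{s+k}{a+k},\ \frac{2s}{2a-1}\Big\}\qquad\text{instead of}\qquad \min\Big\{1,\frac sa\Big\}.$$
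For a sample of gamma-type errors, the last entry becomes $2s/\alpha$, twice the classical exponent. These rates are compatible with the oracle inequality under the envelope assumption. They are incompatible with it once the assumption is dropped.

The gain comes from discarding most of the calibration sample: at high frequencies we use only the smallest errors. Several tools are borrowed. The selection rule is of the type introduced by Goldenshluger and Lepski (2011), and thresholding the empirical characteristic function of the $Y_j$ follows Duval and Kappus (2018). Hoffmann and Reiß (2008) denoise an observed operator before inverting it, in a white noise model. Lower bounds based on two factorizations of one convolution are due to Neumann (1997), and our impossibility result is a constrained risk argument in the spirit of Brown and Low (1996). The denominator $4\alpha-1$ already occurs in a pointwise lower bound announced by Delaigle et al. (2008, Section 3.3), without a matching estimator.

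Section 2 introduces the models and gives the minimax rates. Section 3 contains the adaptive procedure and the answer to the question above. Examples are given in Section 4 and final remarks in Section 5. Section 6 contains the proofs.

## 2 Statistical model, estimation procedure and risk bounds

**Notations.** We write $\psi^*(u)=\int e^{iux}\psi(x)\,dx$, $\|\cdot\|$ for the $\mathbb L^2$ norm, and $\langle u\rangle=1\vee|u|$. The function $f_m$ is defined by $f_m^*=f^*\mathbb 1_{[-\pi m,\pi m]}$. The risk of an estimator is $\mathcal R(\hat f;f,g)=\mathbb E_{f,g}\|\hat f-f\|^2$. Positive constants $c,C$ may change from line to line. They may depend on the parameters of the classes and on the window fixed below, but never on $n$ or $M$.

### 2.1 Statistical model

We use the assumptions of Kappus and Mabon (2013).

**(A1)** $g\in\mathbb L^2$, and $g^*$ has no real zero.

**(A2)** $g$ is symmetric.

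A pair of densities $(f,g)$ is *admissible* if $f\in\mathbb L^2$ and (A1) holds, together with (A2) in the (RD) model.

- In the (NS) model we also observe an independent sample $Z_1,\dots,Z_M$ from $g$. We set $p=1$ and $N=n$.
- In the (RD) model we also observe $2M$ independent pairs distributed as $(X+\varepsilon,X+\varepsilon')$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Let $Z_1,\dots,Z_M$ be the differences within the first $M$ pairs. One reading from each remaining pair is added to the $Y_j$. We set $p=2$ and $N=n+M$.

In both models, $\hat f_Y^*$ denotes the empirical characteristic function of the $N$ readings, and the $Z_j$ have characteristic function $\varphi=(g^*)^p$. Thus $g^*=[\varphi]_p$, where $[z]_1=z$ and $[z]_2=|z|^{1/2}$. All lower bounds below apply to arbitrary functions of the complete data.

For $s,Q>0$, let $\mathcal S=\mathcal S(s,Q)$ be the set of densities with $\int_{|u|>1}|u|^{2s}|f^*(u)|^2du\le Q$. For $\alpha>1$ and an integer $k\ge1$, let $\mathcal E=\mathcal E(\alpha,k,\gamma,D)$ be the set of densities with $g^*\in C^k$ and
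$$|g^*(u)|\ge D^{-1}\langle u\rangle^{-\alpha},\qquad |g^{*(j)}(u)|\le D\langle u\rangle^{-\alpha-j}\quad(0\le j\le k),\qquad \int_{-h}^hg\le Dh^\gamma\quad(h>0).$$
We consider three settings throughout.

1. The (NS) model with $\gamma=1$. The last condition is then harmless, because $g$ is bounded.
2. The (NS) model with $\gamma=\alpha$.
3. The (RD) model with $\gamma=1$, where $\mathcal E$ is restricted to symmetric densities.

For every $k$ and large $D$, the symmetrized gamma law $g^*(u)=(1+u^2)^{-\alpha/2}$ belongs to settings 1 and 3. For $\alpha=2$ it is the Laplace law. The gamma law $g^*(u)=(1-iu)^{-\alpha}$ belongs to setting 2. We put
$$a=p\alpha,\qquad \rho=\min\Big\{1,\ \frac{s+k}{a+k},\ \frac{2s}{2a-\gamma}\Big\}.$$
Note that $\rho>s/a$ whenever $s<a$.

### 2.2 Estimation procedure and minimax rates

Fix an odd integer $k_0\ge k$ and a nonzero real even Schwartz function $\xi$ with $\xi^*$ supported in $[-1/4,1/4]$. Define the window
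$$W(x)=c_W\int_x^\infty t^{k_0}\xi(t)^2\,dt,\qquad W(0)=1.$$
Since the integrand is odd, $W$ is an even Schwartz function that decreases on $[0,\infty)$. Moreover, $W^*$ is supported in $[-1/2,1/2]$ and $1-W(x)=O(|x|^{k_0+1})$. For $0<h\le\infty$, set
$$\hat\varphi_h(u)=\frac1M\sum_{j=1}^MW(Z_j/h)\,e^{iuZ_j},\qquad \varphi_h=\mathbb E\hat\varphi_h .$$
The usual empirical characteristic function is $\hat\varphi_\infty$. A small $h$ suppresses the large errors, which amounts to averaging $\hat\varphi_\infty$ over a frequency band of width $1/h$.

Let $u_1=M^{1/(2a+2k)}$ and $u_2=M^{1/(2a-\gamma)}$. We choose
$$h(u)=\infty\quad\text{for }|u|\le u_1,\qquad h(u)=\big(M|u|^{-2a-2k}\big)^{1/(2k+\gamma)}\quad\text{for }u_1<|u|\le u_2 .$$
With $\bar u=u_2\wedge N^{1/(2s+2\alpha+1)}$, define $\check f$ by
$$\check f^*(u)=\hat f_Y^*(u)V(u)\mathbb 1\{|u|\le\bar u\},\qquad V(u)=\frac{\mathbb 1\{|\hat\varphi_{h(u)}(u)|\ge\frac12D^{-p}\langle u\rangle^{-a}\}}{[\hat\varphi_{h(u)}(u)]_p}.$$

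**Theorem 2.1.** *In each of the three settings there is $D_0=D_0(\alpha,k)$ such that, for $D\ge D_0$ and uniformly in $n,M\ge1$,*
$$\inf_{\hat f}\sup_{(f,g)\in\mathcal S\times\mathcal E}\mathcal R(\hat f;f,g)\asymp N^{-2s/(2s+2\alpha+1)}+M^{-\rho}.$$
*The estimator $\check f$ attains this order for every $D$.*

## 3 Adaptive estimation procedure

Apart from logarithmic weights, the right-hand side of the oracle inequality in Kappus and Mabon (2013, Theorem 3.1) is
$$\mathcal B(f,g)=\min_{m\in\{1,\dots,n\}}\Big\{\|f-f_m\|^2+\frac1N\int_{-\pi m}^{\pi m}\frac{du}{|g^*|^2}+\frac1M\int_{-\pi m}^{\pi m}\frac{|f^*|^2\,du}{|g^*|^2(|g^*|^2\vee M^{-1/2})^{p-1}}\Big\}+\frac1N+\frac1M .$$
We call an estimator *$K$-universal* if $\mathcal R(\hat f;f,g)\le K\mathcal B(f,g)$ for all admissible $(f,g)$. The envelope assumption, in the form used by Comte and Lacour (2011), reads as follows.

**(A3)** $D^{-1}\Phi\le|g^*|\le D\Phi$, where $\Phi(u)=\langle u\rangle^{-\alpha}e^{-\mu|u|^\nu}$ with $\alpha,\mu\ge0$ and $\nu>0$, and with $\alpha>1/2$ if $\mu=0$.

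We now construct an estimator that uses none of the parameters of $\mathcal S$, $\mathcal E$ or (A3). Let $M\ge9$ and $N\ge2$, and put $\ell=4\log M$ and $\lambda=\ell/M\le1$.

*The window.* Let $\mathcal H=\{\infty\}\cup\{2^{-j}:1\le2^j\le M\}$ and $\hat\sigma_h^2=\lambda(\hat\varphi_h(0)+\lambda)$. Note that $\hat\sigma_h$ increases with $h$. With $h,h'$ ranging over $\mathcal H$, define
$$\hat B_h(u)=\max_{h'\ge h}\big(|\hat\varphi_{h'}(u)-\hat\varphi_h(u)|-10\hat\sigma_{h'}\big)_+ .$$
Let $\hat h(u)$ be the smallest minimizer of $\hat B_h(u)+10\hat\sigma_h$, and set $\tilde\varphi(u)=\hat\varphi_{\hat h(u)}(u)$.

*The threshold.* Let $\hat U$ be the first of $2,4,\dots,2^M$ at which $|\hat\varphi_\infty|\le M^{-1/4}$, or $2^M$ if there is none. For a parameter $\tau_0\in[1/M,\sqrt\lambda]$, set
$$\hat a=\frac{\log M}{4\log\hat U},\qquad \tau(u)=\sqrt\lambda\wedge\big(\tau_0\vee\ell^{-1}\langle u\rangle^{-\hat a}\big).$$
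The threshold starts at the usual level $\sqrt\lambda$ and follows the extrapolated decay of $\varphi$ down to $\tau_0$.

*The estimator.* Let $t_N^2=32\log N/N$, and let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc. Define
$$\hat f_{\tau_0}^*(u)=\Pi\Big(\frac{\hat f_Y^*(u)}{[\tilde\varphi(u)]_p}\Big)\,\mathbb 1\big\{|u|\le\pi N,\ |\hat f_Y^*(u)|\ge t_N,\ |\tilde\varphi(u)|\ge\tau(u)\big\}.$$

**Theorem 3.1.** *The following bounds hold in both models, with constants independent of $\tau_0$.*

*(a) For every admissible pair, with an absolute constant $C$,*
$$\mathcal R(\hat f_{\tau_0};f,g)\le C\big\{\log N+\ell\,(\lambda/\tau_0^2)^{1/p}\big\}\mathcal B(f,g).$$

*(b) For every admissible pair satisfying (A3), and all $M\ge M_0(\Phi,D)$,*
$$\mathcal R(\hat f_{\tau_0};f,g)\le C(\log N+\ell^3)\,\mathcal B(f,g).$$

*(c) In each of the three settings, for $k\le k_0$ and all large $M$,*
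$$\sup_{\mathcal S\times\mathcal E}\mathcal R(\hat f_{\tau_0};f,g)\le C\Big\{\Big(\frac{\log N}N\Big)^{2s/(2s+2\alpha+1)}+\ell^4M^{-\rho}+\tau_0^{2s/a}\Big\}.$$

Since $\gamma\le a$, we have $M^{-2s/a}\le M^{-\rho}$. Up to logarithms, $\hat f_{1/M}$ is therefore minimax on all these classes and satisfies the oracle inequality under (A3). At the other extreme, $\hat f_{\sqrt\lambda}$ is universal with a logarithmic constant, but (c) gives it only the classical rate. The next theorem shows that the conflict cannot be avoided.

**Theorem 3.2.** *Let $K\ge1$ and let $\hat f$ be $K$-universal.*

- *In the (NS) model, for every fixed $g_0\in\mathcal E(\alpha,2,\gamma,D)$,*
$$\sup_{f\in\mathcal S}\mathcal R(\hat f;f,g_0)\ge c\,(K^pM)^{-s/a}-CK\Big(\frac1N+\frac1M\Big),\tag{1}$$
*where $c$ and $C$ may depend on $g_0$ but not on $K$.*
- *In the (RD) model there is a fixed $g_0\in\mathcal E(\alpha,k,1,D_0)$ for which (1) holds if $s\ge\alpha$. If $s<\alpha$ and $K=M^{o(1)}$, the left side of (1) is at least $M^{-2s/(4\alpha-1+s/\alpha)+o(1)}$.*

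Suppose that $s<a$ and that $n$ is a sufficiently large power of $M$. Then, in both models, every $M^{o(1)}$-universal estimator misses the minimax rate by a power of $M$. The reason is that a ripple of height $M^{-1/2}$ in $\varphi$ cannot be detected. An estimator that divides by a much smaller number will inflate the signal wherever such a ripple is present.

The proof uses the oracle inequality only with $m=1$, and only for laws with $g_0/2\le g\le3g_0/2$ and $|g^*|\ge c$ on $[-\pi,\pi]$. There the weights of Kappus and Mabon are $O(\log M)$, so the theorem applies to their inequality as stated.

The two theorems determine how much the oracle inequality must be weakened to obtain a given rate.

**Corollary 3.3.** *Let $s<a$ and $D\ge D_0$, and assume $s\ge\alpha$ in the (RD) model. Let $n=\lfloor M^d\rfloor$ with $d\ge1$, and put*
$$\rho_0=\rho\wedge\frac{2sd}{2s+2\alpha+1},\qquad \kappa^*=\frac{a-s}{a+ps}.$$
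*Among $M^\kappa$-universal estimators, the smallest maximal risk over $\mathcal S\times\mathcal E$ is $M^{-\rho(\kappa)+o(1)}$, where*
$$\rho(\kappa)=\begin{cases}\rho_0\wedge\dfrac{(1+p\kappa)s}{a},&0<\kappa<\kappa^*,\\[2mm] \rho_0,&\kappa>\kappa^*.\end{cases}$$

Allowing the constant of the oracle inequality to depend on $g$ does not remove the conflict.

**Corollary 3.4.** *In the (NS) model, let $n=n(M)\ge M$, $s<\alpha$, $k\ge2$ and $0<\kappa<\kappa^*$. Suppose that a sequence of estimators satisfies $\sup_{f\in\mathcal S}\mathcal R(\hat f;f,g)=o(M^{-(1+\kappa)s/\alpha})$ for each $g\in\bigcup_D\mathcal E(\alpha,k,\gamma,D)$. Then there is a single density $g$ satisfying (A1) such that*
$$\sup_{f\in\mathcal S}\frac{\mathcal R(\hat f;f,g)}{\mathcal B(f,g)}>M^\kappa\quad\text{for infinitely many }M.$$

## 4 Examples

Take $s=1$ and $\alpha=2$, so that the known-error rate is $N^{-2/7}$. The table gives the exponents of $M$, and the order of $M$ needed to reach the known-error rate.

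| Setting and typical law | Classical exponent | Optimal exponent $\rho$ | $M$ needed, classical bound | $M$ needed, Theorem 2.1 |
|---|---|---|---|---|
| (NS), Laplace | $1/2$ | $2/3$ | $N^{4/7}$ | $N^{3/7}$ |
| (NS), gamma | $1/2$ | $\frac{k+1}{k+2}$ | $N^{4/7}$ | $N^{\frac27\cdot\frac{k+2}{k+1}}$ |
| (RD), Laplace | $1/4$ | $2/7$ | never reached | $N$ |

The simulations of Kappus and Mabon include a Laplace noise sample of size $M=\lfloor\sqrt n\rfloor$. In this design, $\hat f_{1/M}$ has the known-error rate $n^{-2/7}$ over $\mathcal S(1,Q)$, while every estimator satisfying their oracle inequality has maximal risk at least $n^{-1/4}$. Both statements hold up to logarithms.

In the (RD) model with $n\asymp M$ and general $s$ and $\alpha$, Theorem 2.1 shows that the known-error rate is attainable if and only if $s\ge\alpha-1$. The classical bound requires $s\ge\alpha-1/2$.

Finally, consider the second row with $k=8$ and $d=4$. The exponent $\rho(\kappa)$ increases linearly from $1/2$ to $2/3$ on $(0,1/3)$, and then jumps to $9/10$.

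## 5 Concluding remarks

The threshold $M^{-1/2}$ on the denominator is not the limit of what a calibration sample reveals about a regular error law. It is forced by the demand for a guarantee under every error law. An envelope assumption allows an estimator to go below this threshold, and so has a polynomial value that the classical rates do not show.

Some points remain open. We have not determined the exact trade-off in the (RD) model for $s<\alpha$, where we only prove a polynomial loss. The logarithms in Theorem 3.1 have not been optimized. The derivative conditions place the main singularity of $g$ at the origin, and a singularity at an unknown location would require selecting the centre of the window as well.

## 6 Proofs

### 6.1 Proof of Theorem 2.1

*Upper bound.* We use the following lemma.

**Lemma 6.1.** *For $g\in\mathcal E$, $0<h\le1$ and $|u|\ge1/h$,*
$$\varphi_h(0)\le Ch^\gamma,\qquad |\varphi_h(u)-\varphi(u)|\le C|u|^{-a}(h|u|)^{-k}.$$

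Define the continuous function
$$q_M(u)=\begin{cases}\langle u\rangle^{2a}/M,&|u|\le u_1,\\ (|u|^{2a-\gamma}/M)^{2k/(2k+\gamma)},&u_1<|u|\le u_2,\\ 1,&|u|>u_2.\end{cases}$$
The function $\langle u\rangle^{-2s}q_M(u)$ is a power of $|u|$ on each of $[1,u_1]$, $[u_1,u_2]$ and $[u_2,\infty)$. Its maximum is thus attained at $1$, $u_1$ or $u_2$, and equals $M^{-\rho}$. Hence
$$\int|f^*|^2q_M\le(Q+2)M^{-\rho},\qquad f\in\mathcal S.\tag{2}$$
For $u_1<|u|\le u_2$, the choice $h=h(u)$ satisfies
$$1/|u|\le h\le1,\qquad h^\gamma\ge1/M,\qquad (h|u|)^{-2k}=|u|^{2a}h^\gamma/M=q_M(u).\tag{3}$$
The second relation follows from $u_2^\gamma\le M$. Since $0\le W\le1$, the variance of $\hat\varphi_h(u)$ is at most $\varphi_h(0)/M$. Lemma 6.1 and (3) give
$$\mathbb E\big|\hat\varphi_{h(u)}(u)/\varphi(u)-1\big|^2\le Cq_M(u),\qquad|u|\le u_2 .$$

We have $|V(u)|\le C\langle u\rangle^\alpha$, and we claim that $|g^*V-1|\le C|\hat\varphi_{h(u)}/\varphi-1|$. If $V=0$, this holds because $|\hat\varphi_{h(u)}|\le|\varphi|/2$. Otherwise $z=\hat\varphi_{h(u)}/\varphi$ satisfies $|z|\ge c$ and $g^*V=1/[z]_p$, and $|1/[z]_p-1|\le C|z-1|$.

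On $|u|\le\bar u$, write $\check f^*-f^*=(\hat f_Y^*-f_Y^*)V+f^*(g^*V-1)$. Plancherel's formula and (2) yield
$$\mathcal R(\check f;f,g)\le C\big(\bar u^{-2s}+\bar u^{2\alpha+1}/N+M^{-\rho}\big),$$
which is the required bound.

*Lower bound.* The hypotheses are provided by the next lemma.

**Lemma 6.2.** *There are $C_0\ge8$, $c_*>0$ and $D_0$ such that the following holds for $D\ge D_0$.*

*(i) Let $L\ge1$, $U\ge C_0L$ and $0<\delta\le c_*(L/U)^k$. There are $(f_0,g_0),(f_1,g_1)\in\mathcal S\times\mathcal E$ with $f_0*g_0=f_1*g_1$ and $\|f_0-f_1\|\ge c\delta U^{-s}$, for which the $\chi^2$ divergence of one noise observation, or of one pair, is at most*
$$C\delta^2\big\{L^\gamma U^{-2a}+(p-1)L^{1-2\alpha}U^{-2s-2\alpha}\big\}.\tag{4}$$

*(ii) The minimax risk over $\mathcal S\times\mathcal E$ is at least $cN^{-2s/(2s+2\alpha+1)}$.*

The $n$ single readings have the same law under the two hypotheses in (i). By Lemma A.2, the minimax risk is at least $c\delta^2U^{-2s}$ whenever (4) is at most $1/(2M)$. With a small constant $c'$, we make the following choices.

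| $U$ | $L$ | $\delta$ | Order of $\delta^2U^{-2s}$ |
|---|---|---|---|
| $C_0$ | $1$ | $c'M^{-1/2}$ | $M^{-1}$ |
| $u_1$ | $1$ | $c'u_1^{-k}$ | $M^{-(s+k)/(a+k)}$ |
| $u_2$ | $u_2/C_0$ | $c'$ | $M^{-2s/(2a-\gamma)}$ |

The last two rows require $M$ to be large, and the first row suffices for bounded $M$. In each row (4) is at most $1/(2M)$, except in the second row when $p=2$ and $s<\alpha$. That row is then not needed. Indeed,
$$k(4\alpha-1)-s(2k+1)>k(2\alpha-1)-\alpha>0,$$
which means that $(s+k)/(2\alpha+k)>2s/(4\alpha-1)$. Together with (ii), this proves the theorem. □

### 6.2 Proof of Lemma 6.1

In all settings $\mathbb P(|Z_1|\le t)\le Ct^\gamma$. In the (RD) model this holds because $Z_1$ has a density bounded by $\|g\|_\infty\le C$. Thus
$$\varphi_h(0)=\int_0^\infty|W'(t)|\,\mathbb P(|Z_1|\le th)\,dt\le Ch^\gamma .$$
By Fourier inversion,
$$\varphi_h(u)=\frac1{2\pi}\int_{-1/2}^{1/2}\varphi(u+v/h)W^*(v)\,dv .$$
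The kernel $W^*/(2\pi)$ has integral one and vanishing moments of orders $1,\dots,k_0$. On the range of integration $|u+v/h|\ge|u|/2$, so Leibniz's rule gives $|\varphi^{(k)}(u+v/h)|\le C|u|^{-a-k}$. Taylor's formula completes the proof. □

### 6.3 Proof of Lemma 6.2

Let $b$ be the convolution of the Cauchy and Fejér densities. Then $b^*(u)=e^{-|u|}(1-|u|)_+$ and $b(x)\ge c\langle x\rangle^{-2}$. Fix a nonzero real $\beta\in C_c^\infty((-1/2,1/2))$. Put $\beta_U(u)=\beta(|u|-U)$ and $A=c_0U^{-s}$, where $c_0$ is small. We shall use the following fact.

**(F)** Let $\tilde b\ge c\langle x\rangle^{-2}$ be a density whose Fourier transform vanishes outside $[-1,1]$. Let $\zeta(-u)=\overline{\zeta(u)}$, with $|\zeta|+|\zeta'|+|\zeta''|\le C$ on the support of $\beta_U$. Then $\tilde b^*+A\beta_U\zeta$ is the Fourier transform of a density $f\in\mathcal S$ with $f\ge\tilde b/2$.

Indeed, two integrations by parts bound the inverse transform of $\beta_U\zeta$ by $C\langle x\rangle^{-2}$. This inverse transform is real and has integral zero. The Sobolev integral of $f$ is at most $Cc_0^2$.

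**Part (i), (NS) model.** We describe the construction for an arbitrary $g_0$ that satisfies the conditions of $\mathcal E$ with $k\vee2$ derivatives, since it will be used again. Fix an even probability density $\omega\in C_c^\infty((-1,1))$. For $\eta>0$ and $|x_1|\le C/L$, set
$$r(x)=\eta L\,\omega(L(x-x_1))\sin(U(x-x_1)),\qquad g_1=g_0+r .$$
Then
$$r^*(u)=\frac{\eta e^{iux_1}}{2i}\Big\{\omega^*\Big(\frac{u+U}L\Big)-\omega^*\Big(\frac{u-U}L\Big)\Big\}.\tag{5}$$
In particular $r^*(0)=0$, and for all $j$ and $m$,
$$|r^{*(j)}(u)|\le C_{j,m}\,\eta L^{-j}\langle(|u|-U)/L\rangle^{-m}.\tag{6}$$
As $\omega^*\ge1/2$ on $[-1,1]$, we also have $|r^*|\ge\eta/8$ on the support of $\beta_U$, provided that $C_0$ is large.

Assume that $|r|\le g_0/2$, and define
$$H=b^*+\frac{A\beta_U}{U^{-\alpha}+\eta},\qquad f_0^*=Hg_1^*,\qquad f_1^*=Hg_0^* .\tag{7}$$
By (6) and (F), applied with $\tilde b=b*g_1$ and $\tilde b=b*g_0$, both $f_0$ and $f_1$ belong to $\mathcal S$. Moreover,
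$$f_0*g_0=f_1*g_1,\qquad\|f_0-f_1\|\ge cA\,\frac{\eta}{U^{-\alpha}+\eta}.\tag{8}$$

Now take for $g_0$ the symmetrized gamma density in setting 1 and the gamma density in setting 2. In both cases $g_0(x)\ge cx^{\gamma-1}$ on $(0,3]$. Choose $x_1=2/L$ and $\eta=\delta U^{-\alpha}$. On the support of $r$ we have $g_0\ge cL^{1-\gamma}$, while $|r|\le Cc_*L^{1-\alpha}$. Hence $|r|\le g_0/2$ for small $c_*$, and
$$\int r^2/g_0\le C\eta^2L^\gamma .$$
This is (4).

For $j\le k$ we have $\eta L^{-j}\le c_*U^{-\alpha-j}$. For $|u|>2U$ we have $(|u|-U)/L\ge|u|/(2U)$. So (6) with $m\ge\alpha+k$ gives $|r^{*(j)}(u)|\le Cc_*\langle u\rangle^{-\alpha-j}$ on the whole line. Together with $g_1\le3g_0/2$, this shows that $g_1\in\mathcal E$ for small $c_*$ and large $D_0$.

**Part (i), (RD) model.** Let $J=k+2$. Let $g_0$ be the equal mixture of the symmetrized gamma density and the density proportional to $(1+x^2)^{-J}$. The Fourier transform of the latter is positive, of class $C^{2J-2}$, and equal to $e^{-|u|}$ times a polynomial in $|u|$. Thus $G=g_0^*$ belongs to $C^{J+1}$, satisfies $G\ge c\langle u\rangle^{-\alpha}$, and obeys $|G^{(j)}(u)|\le C_j\langle u\rangle^{-\alpha-j}$ for all $j$ and $u\ne0$.

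We represent a pair by its first reading and its difference. This vector has density $\int f(y-t)g(t)g(z+t)\,dt$ and characteristic function
$$\Psi(w,v)=f^*(w)g^*(w-v)g^*(v).$$
If $f\ge b/2$ and $g=g_0$, the density is at least $c\langle y\rangle^{-2}\langle z\rangle^{-2J}$. By Plancherel's formula, the divergence from such a law satisfies
$$\chi^2\le C\sum_{i\le1,\ j\le J}\iint|\partial_w^i\partial_v^j(\Psi_1-\Psi_0)|^2\,dw\,dv,\tag{9}$$
with derivatives taken in the weak sense.

Fix $\theta\in C_c^\infty((-2,2))$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$. For any $\delta>0$, set
$$T(u)=1+\delta\,\theta\Big(\frac{|u|-U}L\Big),\qquad g_1^*=GT,\qquad f_0^*=b^*+A\beta_U,\qquad f_1^*=\frac{f_0^*}T=b^*+\frac{A\beta_U}{1+\delta}.\tag{10}$$
Then $f_0,f_1\in\mathcal S$ by (F), $f_0*g_0=f_1*g_1$, and $\|f_0-f_1\|\ge cA\delta/(1+\delta)$.

Integration by parts gives $|g_1-g_0|\le C\delta LU^{-\alpha}\langle x\rangle^{-2J}$. If $\delta LU^{-\alpha}$ is small, it follows that $|g_1-g_0|\le g_0/2$, so $g_1$ is a density satisfying (A1) and (A2). This is the case when $\delta\le c_*(L/U)^k$, and then $g_1\in\mathcal E$ by Leibniz's rule.

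It remains to bound (9). We have
$$\Psi_1-\Psi_0=f_1^*(w)G(w-v)G(v)\,\{T(w-v)T(v)-T(w)\},$$
and only two ranges of $w$ contribute.

- Let $|w|\le1$. The expression in braces vanishes unless $||v|-U|\le3L$. It is $O(\delta+\delta^2)$, together with its derivatives. The contribution to (9) is at most $C\delta^2(1+\delta)^2LU^{-4\alpha}$.
- Let $||w|-U|\le1/2$. The expression in braces vanishes if $|v|\le L/2$ or $|w-v|\le L/2$, because one factor is then $1$ and the other is $T(w)$. The numbers $|v|$ and $|w-v|$ cannot both lie in $[3U/4,5U/4]$, so the expression and its derivatives are $O(\delta)$. Since one of $|v|$ and $|w-v|$ is at least $|w|/2$,
$$\int_{|v|\wedge|w-v|\ge L/2}\langle v\rangle^{-2\alpha}\langle w-v\rangle^{-2\alpha}dv\le CU^{-2\alpha}L^{1-2\alpha}.$$

Altogether,
$$\chi^2\le C\delta^2(1+\delta)^2LU^{-4\alpha}+C\frac{\delta^2}{(1+\delta)^2}L^{1-2\alpha}U^{-2s-2\alpha},\tag{11}$$
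which gives (4) for $\delta\le1$.

**Part (ii).** Keep the error density $g_0$ chosen above for each setting. Let $\psi$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\psi^*$ is supported in $2\pi/3\le|u|\le8\pi/3$. Put $U=\lceil N^{1/(2s+2\alpha+1)}\rceil$ and
$$f_\vartheta=b+\sum_{j=1}^U\vartheta_je_j,\qquad e_j(x)=A\psi(Ux-j),\qquad\vartheta\in\{0,1\}^U .$$
We have $\sum_j|e_j|\le CA\langle x\rangle^{-2}$ and $\sum_j\|e_j\|^2=A^2$. Hence $f_\vartheta\ge b/2$ and $f_\vartheta\in\mathcal S$.

The functions $e_j^*$ and $(e_j^*)'$ are $O(A/U)$ and are supported where $|u|\asymp U$. By (9), the $\chi^2$ divergence of one pair between neighbouring hypotheses is at most $CA^2U^{-2\alpha-1}$. Since $f_\vartheta*g_0\ge c\langle x\rangle^{-2}$, the divergence of one single reading is at most $C(\|e_j^*g_0^*\|^2+\|(e_j^*g_0^*)'\|^2)$, which has the same bound. A noise sample contributes nothing. The total Kullback divergence is therefore at most $Cc_0^2\le1$, and Lemma A.2 gives the lower bound $cA^2$. □

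### 6.4 Proof of Theorem 3.1

For $h,h'\in\mathcal H$, put
$$\sigma_h^2=\lambda(\varphi_h(0)+\lambda),\qquad B_h(u)=\max_{h'\ge h}|\varphi_{h'}(u)-\varphi(u)|,\qquad\Delta(u)=\min_{h}\{B_h(u)+\sigma_h\}.$$
Taking $h=\infty$ shows that $\Delta\le\sqrt{2\lambda}$.

**Lemma 6.3.** *For each $u$ there is an event $\Omega_u$ with $\mathbb P(\Omega_u^c)\le CM^{-3}$, where $C$ is absolute, on which the following hold.*

*(i) $|\tilde\varphi(u)-\varphi(u)|\le50\Delta(u)$.*

*(ii) Under (A3) and for $M\ge M_0(\Phi,D)$, $|\varphi(u)|\wedge\sqrt\lambda\le C\ell\,\tau(u)$.*

*(iii) For $g\in\mathcal E$ and large $M$, $|\varphi(u)|<2\tau(u)$ implies $\langle u\rangle\ge c\tau_0^{-1/a}$.*

Fix $|u|\le\pi N$ and omit the argument $u$. Let $F_u=\{|\hat f_Y^*-f_Y^*|\le t_N/2\}$. Lemma A.1 gives $\mathbb P(F_u^c)\le4N^{-2}$. On $F_u$, the thresholded numerator $S=\hat f_Y^*\mathbb 1\{|\hat f_Y^*|\ge t_N\}$ satisfies
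$$|S|\le2|f_Y^*|,\qquad|S-f_Y^*|\le\tfrac32\,(|f_Y^*|\wedge t_N).$$
The first inequality implies
$$|\hat f_{\tau_0}^*|\le2|f^*|\,(|\varphi|/\tau)^{1/p}.\tag{12}$$

Put $\Gamma=1\vee\{(|\varphi|\wedge\sqrt\lambda)/\tau\}^{2/p}$. We claim that on $F_u\cap\Omega_u$,
$$|\hat f^*_{\tau_0}-f^*|^2\le C\Big(|f^*|^2\wedge\frac{t_N^2}{|g^*|^2}\Big)+C|f^*|^2\Big\{\Gamma\Big(1\wedge\frac{\Delta^2}{|\varphi|^2}\Big)+\mathbb 1\{|\varphi|<2\tau\}\Big\}.\tag{13}$$
If $|\varphi|<100\Delta$, then $|\varphi|\le C(|\varphi|\wedge\sqrt\lambda)$, and (13) follows from (12). If $|\varphi|\ge100\Delta$, then $|\tilde\varphi/\varphi-1|\le50\Delta/|\varphi|\le1/2$, and there are two cases.

- If $|\tilde\varphi|<\tau$, the error equals $|f^*|$, and $|\varphi|<2\tau$.
- Otherwise, as $\Pi$ is a contraction fixing $f^*$, the error is at most $C|S-f_Y^*|/|g^*|+C|f^*|\Delta/|\varphi|$.

This proves (13).

Let $\Xi$ be the integral of $|\hat f_{\tau_0}^*-f^*|^2$ over those $|u|\le\pi N$ for which $F_u\cap\Omega_u$ fails. On $F_u^c$ the integrand is at most $4$. On $F_u\cap\Omega_u^c$ it is at most $CM^2|f^*|^2$, by (12). Hence
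$$\mathbb E\,\Xi\le C\big(1/N+\|f\|^2/M\big)\le C\mathcal B(f,g).\tag{14}$$
The frequencies $|u|>\pi N$ contribute $\|f-f_N\|^2\le\mathcal B(f,g)$.

*Parts (a) and (b).* Since $\Delta\le\sqrt{2\lambda}$ and $\tau\le\sqrt\lambda$, the expression in braces in (13) is at most $C\Gamma\ell\,\{1\wedge(M|\varphi|^2)^{-1}\}$. Moreover,
$$1\wedge\frac1{M|\varphi|^2}\le\frac1{M|g^*|^2(|g^*|^2\vee M^{-1/2})^{p-1}} .$$
Let $m$ attain the minimum in $\mathcal B$. Integrate (13), bounding each minimum by its second entry on $|u|\le\pi m$ and by its first entry elsewhere. If $\Gamma\le\bar\Gamma$ on $\Omega_u$ for all $u$, the risk is at most $C(\log N+\bar\Gamma\ell)\mathcal B$. We may always take $\bar\Gamma=(\lambda/\tau_0^2)^{1/p}$, which proves (a). Under (A3), Lemma 6.3(ii) allows $\bar\Gamma=C\ell^2$, which proves (b).

*Part (c).* Members of $\mathcal E$ satisfy (A3), so again $\Gamma\le C\ell^2$. We also have
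$$1\wedge\Delta^2/|\varphi|^2\le C\ell^2q_M .$$
For $|u|\le u_1$ this follows by taking $h=\infty$, and for $|u|>u_2$ it is trivial. In between, take $h\in\mathcal H\cap[h(u),2h(u)]$ and apply Lemma 6.1 and (3).

Now integrate (13), splitting the first term at $|u|=(N/\log N)^{1/(2s+2\alpha+1)}$. By (2) and Lemma 6.3(iii), we obtain the pathwise bound
$$\|\hat f_{\tau_0}-f\|^2\le C\Big\{\Big(\frac{\log N}N\Big)^{2s/(2s+2\alpha+1)}+\ell^4M^{-\rho}+\tau_0^{2s/a}\Big\}+\Xi .\tag{15}$$
By (14), $\mathbb E\,\Xi\le C(1/N+1/M)$ on $\mathcal S$. This proves (c). □

### 6.5 Proof of Lemma 6.3

For each $h\in\mathcal H$, apply Bernstein's inequality to $W(Z_j/h)$ and to the real and imaginary parts of $W(Z_j/h)e^{iuZ_j}$. All three have second moment at most $\varphi_h(0)$. Outside an event of probability $6|\mathcal H|M^{-4}$, we get for all $h\in\mathcal H$
$$|\hat\varphi_h(u)-\varphi_h(u)|\le2\sqrt{\lambda\varphi_h(0)}+\lambda\le\sqrt5\,\sigma_h,\qquad|\hat\varphi_h(0)-\varphi_h(0)|\le\varphi_h(0)/2+2\lambda .$$
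The second inequality gives $\sigma_h^2/5\le\hat\sigma_h^2\le3\sigma_h^2$. Hence $|\hat\varphi_h(u)-\varphi_h(u)|\le5\hat\sigma_h$. Let $\Omega_u$ be the event on which these inequalities hold and, in addition,
$$\max_{1\le j\le M}|\hat\varphi_\infty(2^j)-\varphi(2^j)|\le M^{-1/4}/2 .\tag{16}$$
By Hoeffding's inequality, (16) fails with probability at most $4Me^{-\sqrt M/16}$. So $\mathbb P(\Omega_u^c)\le CM^{-3}$.

(i) On $\Omega_u$ we have $\hat B_h\le2B_h$, because $\hat\sigma_h$ increases with $h$. For every $h$, the definitions of $\hat B$ and $\hat h$ give
$$|\hat\varphi_{\hat h}-\hat\varphi_h|\le\hat B_{h\wedge\hat h}+10\hat\sigma_{h\vee\hat h}\le2(\hat B_h+10\hat\sigma_h).$$
Therefore $|\tilde\varphi-\varphi|\le5B_h+25\hat\sigma_h\le50(B_h+\sigma_h)$.

(ii) For large $M$ we have $|\varphi(2^M)|\le M^{-1/4}/2$. By (16), the level defining $\hat U$ is then reached, and $\Phi(\hat U)^p\le CM^{-1/4}$. For large $M$ this forces $\hat U\ge4$ and $\nu\log\hat U\ge1$. It follows that $\hat U^{t\nu}\ge t\hat U^\nu$ for $t\ge1$, so
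$$\Phi(\hat U^t)^p\le\Phi(\hat U)^{pt}\le(CM^{-1/4})^t .$$
We distinguish three ranges of $u$.

- If $|u|\le\hat U$, then $\langle u\rangle^{-\hat a}\ge M^{-1/4}\ge\sqrt\lambda$.
- If $|u|=\hat U^t$ with $1\le t\le4$, then $|\varphi(u)|\le CM^{-t/4}=C|u|^{-\hat a}$.
- If $|u|>\hat U^4$, then $|\varphi(u)|\le C/M\le C\tau_0$.

In each range, (ii) follows from the definition of $\tau$.

(iii) By (16) we also have $|\varphi(\hat U/2)|\ge M^{-1/4}/2$. For $g\in\mathcal E$ this gives $\hat U^a\asymp M^{1/4}$, hence $|\hat a-a|\le C/\log M$. Thus $2\ell^{-1}\langle u\rangle^{-\hat a}\le|\varphi(u)|$ for $|u|\le M$ and large $M$. For such $u$, the inequality $|\varphi|<2\tau$ implies $|\varphi|<2\tau_0$, and so $\langle u\rangle\ge c\tau_0^{-1/a}$. For $|u|>M$ the conclusion holds because $M\ge\tau_0^{-1/a}$. □

### 6.6 Proof of Theorem 3.2

In each model we construct an admissible pair $(f_1,g_1)$ and a density $f_0$ with the following properties. Both $f_0$ and $f_1$ belong to $\mathcal S$, the Kullback divergence between the laws of the data under $(f_1,g_1)$ and $(f_0,g_0)$ is at most one, and
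$$\|f_0-f_1\|^2\ge cA^2,\qquad\mathcal B(f_1,g_1)\le C\Big(\frac{A^2}{C_1K}+\frac1N+\frac1M\Big).\tag{17}$$
Here $A=c_0U^{-s}$, and the constant $C_1$ can be chosen large without affecting $c_0$, $c$ or $C$. For large $C_1$, Lemma A.2 then shows that every estimator satisfies
$$\mathcal R(\hat f;f_0,g_0)+\big\{\mathcal R(\hat f;f_1,g_1)-K\mathcal B(f_1,g_1)\big\}\ge cU^{-2s}-CK\Big(\frac1N+\frac1M\Big).\tag{18}$$
For a $K$-universal estimator the expression in braces is nonpositive. The theorem follows from the values of $U$ chosen below.

*(NS) model.* Since $g_0^*$ is integrable, $g_0$ is continuous, and so it is bounded away from zero on some interval. Fix $L\ge1$ and a bounded open interval $I$ such that the support of $r$ lies in the former interval whenever $x_1\in I$. Use construction (7) with
$$x_1\in I,\qquad\eta\in[c_1M^{-1/2},2c_1M^{-1/2}],\qquad U=(C_1KM)^{1/(2\alpha)}.$$
For small $c_1$ we have $|r|\le g_0/2$, $M\int r^2/g_0\le1$, and $|g_1^*|\ge c$ on $[-\pi,\pi]$. For large $C_1$ we have $U\ge C_0L$ and $U^{-\alpha}\le\eta$. Then (8) gives the first part of (17). Furthermore,
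$$\int_{|u|>\pi}|f_1^*|^2\le CA^2U^{-2\alpha}/\eta^2\le CA^2/(C_1K).$$
Taking $m=1$ in $\mathcal B$ gives the second part.

It remains to ensure (A1). By (5), $r^*(u)=\eta e^{iux_1}\varrho(u)$, where $\varrho$ is smooth, does not depend on $(\eta,x_1)$, and vanishes at zero. A zero of $g_1^*$ at $u$ requires $\varrho(u)\neq0$, hence $u\ne0$, and
$$\eta e^{iux_1}=-g_0^*(u)/\varrho(u).$$
Taking moduli and arguments, we see that the pairs $(\eta,x_1)$ for which this happens lie on countably many $C^1$ curves parametrized by $u$. These curves form a null set, and we choose $(\eta,x_1)$ outside it.

*(RD) model.* Let $t=(1-s/\alpha)_+$. Use construction (10) with
$$\delta=(C_1K)^{1/2},\qquad U=(C_2\delta^4M)^{1/(4\alpha-t)},\qquad L=U^t .$$
This choice of $L$ gives $L^{1-2\alpha}U^{-2s-2\alpha}\le LU^{-4\alpha}$. So (11) is at most $C\delta^4LU^{-4\alpha}=C/(C_2M)$, which is at most $1/(2M)$ for large $C_2$.

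The construction requires $U\ge C_0L$ and smallness of $\delta LU^{-\alpha}=(L^3/(C_2M))^{1/4}$. For $t=0$, both hold when $C_2$ is large. For $0<t<1$ and $K=M^{o(1)}$, both hold for large $M$, since $3t<4\alpha-t$. Finally, $g_1^*\ge G$ and $\int_{|u|>\pi}|f_1^*|^2\le CA^2/\delta^2$. This gives (17). □

### 6.7 Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* The inequality $\kappa<\kappa^*$ is equivalent to $(1+p\kappa)s/a<1-\kappa$. In that case the last term of (1) is negligible. The lower bounds thus follow from Theorems 2.1 and 3.2.

For the upper bounds, let $K=M^\kappa$ and
$$\tau_0=M^{-1}\vee\sqrt\lambda\,(\ell^2/K)^{p/2}.$$
For large $M$ this value is allowed, and $\hat f_{\tau_0}$ is $(K/4)$-universal by Theorem 3.1(a). On $\mathcal S\times\mathcal E$, (15) reads
$$\|\hat f_{\tau_0}-f\|^2\le M^{-\rho_0+o(1)}+M^{-(1+p\kappa)s/a+o(1)}+\Xi,\qquad\mathbb E\,\Xi\le C/M.\tag{19}$$
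This settles the case $\kappa<\kappa^*$.

For $\kappa>\kappa^*$, let $\hat f$ be the $\mathbb L^2$ projection of $\hat f_{1/M}$ onto the ball with centre $\hat f_{\tau_0}$ and radius $R=(K/(4M))^{1/2}$. Its risk is at most $K\mathcal B/2+2R^2\le K\mathcal B$, so it is $K$-universal. As the projection is a contraction,
$$\|\hat f-f\|^2\le2\|\hat f_{1/M}-f\|^2+2\big(\|\hat f_{\tau_0}-f\|^2-R^2\big)_+ .$$
For large $M$, the second term of the bound in (19) is smaller than $R^2$. By Theorem 3.1(c), the maximal risk of $\hat f$ is therefore at most $M^{-\rho_0+o(1)}$. □

*Proof of Corollary 3.4.* Let $\mathcal E_\infty=\bigcup_D\mathcal E(\alpha,k,\gamma,D)$, and take $g_0\in\mathcal E_\infty$ and $K=M^\kappa$. By (18) and the assumption on $\hat f$, for all large $M$ we have
$$\mathcal R(\hat f;f_1,g_1)>M^\kappa\mathcal B(f_1,g_1).\tag{20}$$
Here $g_1=g_0+r$ again belongs to $\mathcal E_\infty$, because $r^*$ is a Schwartz function, $g_1^*$ has no zero, and $g_1\le3g_0/2$. Also $r\to0$ in $\mathbb L^1\cap\mathbb L^2$ as $M\to\infty$.

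For fixed $M$ and $f_1$, the risk is lower semicontinuous in $g$ for the $\mathbb L^1$ norm, and $\mathcal B$ is continuous at $g_1$. So (20) persists in an $\mathbb L^1$ neighbourhood of $g_1$.

Iterate this step to obtain densities $g^{(j)}\in\mathcal E_\infty$ and sample sizes $M_j\uparrow\infty$. Choose the $M_j$ to grow so fast that $g^{(j)}$ converges in $\mathbb L^1\cap\mathbb L^2$ to a density $g$ that lies in all the neighbourhoods and satisfies
$$\|g-g^{(j)}\|_1<\min_{|u|\le j}|g^{(j)*}(u)|\quad\text{for all }j.$$
Then $g$ satisfies (A1), and the conclusion holds at every $M_j$. □

## A Appendix

We use the following standard results.

**Lemma A.1** (Bernstein, Hoeffding). *Let $\xi_1,\dots,\xi_M$ be i.i.d. with $|\xi_1|\le1$ and empirical mean $\bar\xi$. If they are real and $\mathbb E\xi_1^2\le P$, then for $\lambda>0$,*
$$\mathbb P\big(|\bar\xi-\mathbb E\xi_1|>\sqrt{2P\lambda}+2\lambda/3\big)\le2e^{-M\lambda}.$$
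*If they are complex, then $\mathbb P(|\bar\xi-\mathbb E\xi_1|>t)\le4e^{-Mt^2/4}$ for $t>0$.*

**Lemma A.2** (Le Cam, Assouad). *There is an absolute constant $c>0$ with the following properties.*

*(i) If two laws of the data, with targets $f_0$ and $f_1$, have Kullback divergence at most one, then the sum of the two risks of any estimator is at least $c\|f_0-f_1\|^2$.*

*(ii) Let the targets be $b+\sum_j\vartheta_je_j$, with orthogonal $e_j$ and $\vartheta\in\{0,1\}^U$. If the Kullback divergence is at most one whenever two indices differ in a single coordinate, then the maximal risk of any estimator is at least $c\sum_j\|e_j\|^2$.*

See Tsybakov (2009, Chapter 2). We also use that the Kullback divergence is additive over independent observations and is bounded by the $\chi^2$ divergence.
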